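\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\qed}{\hphantom{.}\hfill$\Box$\medbreak}
\newcommand{\proof}{\noindent\textbf{Proof}~~}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\LARGE\bf Exact Zeros versus Bounded Rank\\[4pt] in Covariance Matrix Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

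\begin{abstract}
We ask whether a covariance estimator can have low rank and also reproduce the zeros of the population covariance. We work with $n$ Gaussian samples whose $p\times p$ covariance has spectral norm at most one, at most $s$ nonzero entries and rank at most three. Fix any $R$ and any $\kappa\in(0,1)$, and suppose that an estimator has rank at most $R$ and sets each true zero to zero with probability at least $\kappa$. We prove that its worst-case Frobenius error is bounded below by a constant independent of $n$, once $\min\{p,\sqrt s\}\ge C(R,\kappa)n^{3/4}$. For every $\gamma>0$, the error is at least of order $n^{-\gamma}$ already for $p$ and $s$ depending only on $R,\kappa,\gamma$. Either requirement alone permits the rate $n^{-1/2}$. Three is the smallest population rank at which this happens. For population rank two, and estimators with no false positives with probability at least $\kappa\in(1/2,1)$, the optimal dimension-free rate is $n^{-1/6}$ if $R=2$ and $n^{-1/2}$ if $R\ge3$.
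\end{abstract}

\section{Introduction}

Large covariance matrices are usually estimated under structural assumptions, and one often wants the estimate itself to display the structure. Zero entries identify uncorrelated pairs of variables, while low rank gives a description by a few factors.

Each structure is easy to obtain separately. Thresholding is accurate for sparse matrices and estimates the true zeros as zeros with high probability \cite{BL,RLZ}. Positive definite relatives of it were proposed by Rothman \cite{Ro} and by Xue, Ma and Zou \cite{XMZ}. As for low rank, the sample covariance $\Sigma_n$ never has larger rank than the population covariance $\Sigma_0$.

To obtain both structures, Richard, Savalle and Vayatis \cite{RSV} combined the $\ell_1$ and nuclear norms. Zhou, Xiu, Luo and Kong \cite{ZXLK} studied the resulting covariance estimator
\begin{equation}\label{est}
\underset{\Sigma\succeq0}{\rm argmin}~\frac12\|\Sigma-\Sigma_n\|_F^2+\lambda\|\Sigma\|_1+\tau\|\Sigma\|_* .
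\end{equation}
For $\Sigma_0$ of rank $r$ with $s$ nonzero entries they state the Frobenius rate $\sqrt{(s\log r)/n}$, under a condition linking $\log r$ to $\log p$. They examine the structure of the estimate numerically, through two quantities. One is the proportion of selected entries that are truly nonzero. The other is the \emph{approximate rank}, the number of singular values above $0.001$ times the largest. The natural strengthening of their result would be an estimator with this rate, no false positives, and exact rank $r$, or at least rank bounded in terms of $r$. We show that no estimator has these properties uniformly, already for $r=3$.

Several obstructions of a related kind are known. Oymak et al.\ \cite{O} showed that combinations of norms can need far more measurements than nonconvex methods. Guillot, Khare and Rajaratnam \cite{GKR} proved that sufficiently smooth entrywise maps which preserve low rank are polynomials. Damase and Pascoe \cite{DP} quantified the distortion caused by entrywise thresholding maps that preserve positive semidefiniteness. These results concern particular families of procedures. The closest result on all estimators that we know is that of Leeb and P\"otscher \cite{LP}: if the zeros are found with probability tending to one, then $n$ times the maximal squared risk diverges. For thresholding that divergence can be arbitrarily slow, and it disappears when the probability is fixed. In our setting the probability is fixed, and uniform consistency itself is lost.

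We make two contributions. The first is a pair of lower bounds for $r\ge3$. They hold for every estimator of rank at most $R$ that finds each zero with probability at least $\kappa$, however large $R$ and however small $\kappa$ may be. The worst-case error does not tend to zero if $p$ and $\sqrt s$ exceed a constant multiple of $n^{3/4}$ (Theorem \ref{ThA}). It is at least of order $n^{-\gamma}$, for any prescribed $\gamma>0$, if $p$ and $s$ are large enough constants (Theorem \ref{ThB}). The second contribution is a rounding method which, with one further example, gives the optimal rate for every fixed pair $r\le R$ (Theorem \ref{ThC} and Table \ref{tab1}).

\begin{table}[h]
\caption{Optimal Frobenius rate, in the worst case over $p$ and $s$, for estimators of rank at most $R$ with no false positives with probability at least $\kappa\in(1/2,1)$. The data are Gaussian, $\lambda_{\max}(\Sigma_0)\le1$, and $r,R,\kappa$ are fixed.\label{tab1}}
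\begin{center}\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}\hline
$r=1$, $R\ge1$ & $r=2$, $R=2$ & $r=2$, $R\ge3$ & $r\ge3$, $R\ge r$\\\hline
$n^{-1/2}$ & $n^{-1/6}$ & $n^{-1/2}$ & $1$\\\hline
\end{tabular}
\end{center}
\end{table}

In our hard instances the variables are points $(x,y)$ and lines $(a,b)$, and the covariance of a point and a line is proportional to the offset $y-ax-b$. This rank-three matrix is familiar in communication complexity; see G\"o\"os, Harms, Richter and Sofronova \cite{GHRS}, where ranks two and three also behave differently. The idea of comparing neighbouring offsets comes from Hatami, Hosseini and Lovett \cite{HHL}, who showed that combinatorial rectangles can hardly distinguish nearby values of a three-dimensional inner product. We need such a comparison for the whole zero set of an arbitrary matrix of rank $R$, which need not be a union of few rectangles. Lemma \ref{AP}, an almost-periodicity statement in the spirit of Croot and Sisask \cite{CS}, supplies it.

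Section \ref{sec2} proves the lower bounds for $r\ge3$, and Section \ref{sec3} presents the rounding method. Section \ref{sec4} gives two examples and collects the optimal rates. Section \ref{sec5} concludes.

\section{Lower Bounds for Sparse and Low-Rank Estimators}\label{sec2}

We first fix notation. We observe independent $X_1,\dots,X_n\sim N(0,\Sigma_0)$, where $\Sigma_0=(\sigma_{0ij})$ belongs to
\[
\F(p,s,r)=\{\Sigma\in\R^{p\times p}:\ \Sigma\succeq0,\ \lambda_{\max}(\Sigma)\le1,\ \rank\Sigma\le r,\ \Sigma\text{ has at most $s$ nonzero entries}\}.
\]
Estimators $\hat\Sigma=(\hat\sigma_{ij})$ may be randomized. In this section they need not be symmetric or semidefinite, and $C$ denotes absolute constants. A \emph{false positive} is a pair $(i,j)$ with $\sigma_{0ij}=0\ne\hat\sigma_{ij}$. Let $R\ge1$ be an integer and $0<\kappa\le1$.

\begin{Assumption}\label{Ass}
For every $\Sigma_0\in\F(p,s,r)$ and every pair $(i,j)$ with $\sigma_{0ij}=0$,
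\[
\PP_{\Sigma_0}\{\rank\hat\Sigma\le R\ \text{ and }\ \hat\sigma_{ij}=0\}\ge\kappa .
\]
\end{Assumption}
This concerns one entry at a time. It holds in particular if, with probability at least $\kappa$, the estimate has rank at most $R$ and no false positives.

Write $[N]=\{0,\dots,N-1\}$, and let $U[N]$ be the uniform law on $[N]$. All auxiliary random variables below take finitely many values. A random element $Y$ of an abelian group is \emph{$\varepsilon$-invariant under $t$} if the laws of $Y+t$ and $Y$ are within $\varepsilon$ in total variation. Invariance under a random variable means invariance under each of its values. The sign of $t$ is immaterial, errors add when shifts are added, and $U[N]$ is $|t|/N$-invariant under the integer $t$.

Let $\nu$ be a finitely supported signed measure on the set of linear subspaces of $\R^R$. We write $|\nu|_1$ and $|\nu|_2$ for the $\ell_1$ and $\ell_2$ norms of its vector of atoms, and
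\[
\|\nu\|_{\cH}=\sup_H\big|\nu\{V:V\subseteq H\}\big|\le|\nu|_1 ,
\]
where $H$ runs over the linear hyperplanes. The first lemma says that small atoms can be moved to subspaces of higher dimension at a small cost in this seminorm.

\begin{Lemma}\label{lift}
Let $0<\eta\le1$ and $0\le d<R$. Let $\nu\ge0$ have total mass at most one and be supported on subspaces of dimension at least $d$, with every atom at most $\eta^R$. Then there is $\nu'\ge0$ of the same mass, supported on subspaces of dimension at least $d+1$, such that $\|\nu-\nu'\|_{\cH}\le R\eta$.
\end{Lemma}
\proof We move each atom once, in stages $j=d+1,\dots,R$. In a stage $j<R$, as long as some $j$-dimensional subspace $V'$ contains unmoved atoms of total mass at least $\eta^{R-j}$, we move all these atoms to $V'$. In stage $R$ we move the remaining atoms to $\R^R$. Call the result $\nu'$.

Stage $j$ uses at most $\eta^{j-R}$ subspaces $V'$. When it begins, every $(j-1)$-dimensional subspace contains unmoved mass at most $\eta^{R-j+1}$. For $j>d+1$ this holds because the previous stage has ended. For $j=d+1$ it holds because a $d$-dimensional subspace contains no atom other than itself.

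Fix $H$. Moving $V$ to $V'\supseteq V$ changes the mass inside $H$ only if $V\subseteq H$ and $V'\not\subseteq H$. In that case $V$ lies in $V'\cap H$, which has dimension $j-1$. So stage $j$ changes the mass inside $H$ by at most $\eta^{j-R}\eta^{R-j+1}=\eta$.\qed

The next lemma is the main tool. It allows an arbitrary map $f$, and the supremum is inside the expectation.

\begin{Lemma}\label{AP}
Let $\mathbb G$ be an abelian group, $t\in\mathbb G$ and $f:\mathbb G\to\R^R$. Let $z,\alpha_1,\dots,\alpha_R$ be independent random variables, with $z\in\mathbb G$. Let $\mu_i$ be a finitely supported probability measure on $\mathbb G$ determined by $\alpha_1,\dots,\alpha_i$. Suppose that for $1\le i\le R$:
\begin{itemize}
\item[(i)] $z$ is $\varepsilon$-invariant under every point that can lie in the support of $\mu_i$;
\item[(ii)] given $\alpha_1,\dots,\alpha_{i-1}$, if we draw $\alpha_i$ and then draw $w,w'$ independently from $\mu_i$, the difference $w'-w$ is $\varepsilon$-invariant under $t$.
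\end{itemize}
Then $\mu=\mu_1*\cdots*\mu_R$ satisfies
\begin{equation}\label{eqAP}
\E\sup_H\big|\mu\{w:f(z+t+w)\in H\}-\mu\{w:f(z+w)\in H\}\big|\le8R^2\varepsilon^{1/(R+2)} .
\end{equation}
\end{Lemma}
\proof We may assume $0<\varepsilon\le1$. Put $\eta=\varepsilon^{1/(R+2)}$ and $\beta=\eta^R$. On functions on $\mathbb G$ define the commuting operators
\[
T_i\phi(u)=\sum_w\mu_i(w)\phi(u+w),\qquad\nabla\phi(u)=\phi(u+t)-\phi(u).
\]
Let $\nu_0(u)$ be the unit mass at the span of $f(u)$. The left side of (\ref{eqAP}) equals $\E\|\nabla T_R\cdots T_1\nu_0(z)\|_{\cH}$.

For $i=1,\dots,R$ we split, atom by atom,
\[
T_i\nu_{i-1}=h_i+\min\{T_i\nu_{i-1},\beta\},\qquad h_i=(T_i\nu_{i-1}-\beta)_+ .
\]
At each $u$ we apply Lemma \ref{lift} with $d=i-1$ to the second term, by a fixed rule, and call the result $\nu_i(u)$. By induction, $\nu_i(u)$ has mass at most one, is supported in dimensions at least $i$, and is determined by $u,\alpha_1,\dots,\alpha_i$. In particular $\|\nu_R(u)\|_{\cH}=0$. Since $\|T_i\nu_{i-1}-h_i-\nu_i\|_{\cH}\le R\eta$ at every point, telescoping gives
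\[
\Big\|T_R\cdots T_1\nu_0-\sum_{i=1}^RT_R\cdots T_{i+1}h_i\Big\|_{\cH}\le R^2\eta
\]
at every point. Using (i) and $0\le|\nabla h_i|_1\le2$ to remove the outer averages, we obtain
\begin{equation}\label{tele}
\E\|\nabla T_R\cdots T_1\nu_0(z)\|_{\cH}\le2R^2\eta+\sum_{i=1}^R\big(\E|\nabla h_i(z)|_1+2R\varepsilon\big).
\end{equation}

Each $h_i(u)$ has at most $1/\beta$ atoms, and $v\mapsto(v-\beta)_+$ is $1$-Lipschitz. Hence
\[
|\nabla h_i(z)|_1\le\sqrt{2/\beta}\;|T_i\phi(z)|_2,\qquad\text{where }\phi=\nabla\nu_{i-1}.
\]
Condition on $\alpha_1,\dots,\alpha_{i-1}$. Then $\phi$ is a fixed function with $|\phi|_2\le\sqrt2$. With $w,w'$ as in (ii), condition (i) gives
\[
\E|T_i\phi(z)|_2^2=\E\langle\phi(z+w),\phi(z+w')\rangle\le\E\langle\phi(z),\phi(z+w'-w)\rangle+4\varepsilon .
\]
By (ii), for every fixed $u$,
\[
|\E\,\phi(u+w'-w)|_2=|\E\,\nu_{i-1}(u+w'-w+t)-\E\,\nu_{i-1}(u+w'-w)|_2\le2\varepsilon .
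\]
Thus $\E|T_i\phi(z)|_2^2\le8\varepsilon$, and $\E|\nabla h_i(z)|_1\le4\sqrt{\varepsilon/\beta}=4\eta$. As $\varepsilon\le\eta$, the right side of (\ref{tele}) is at most $8R^2\eta$.\qed

We apply this to points and lines over a commutative ring $\mathbb A$. A function $F:\mathbb A^2\times\mathbb A^2\to\R$ has rank at most $R$ if $F(z,\ell)=\langle f(z),g(\ell)\rangle$ for some $f,g:\mathbb A^2\to\R^R$. Given independent random elements $x,y,a,\theta$ of $\mathbb A$, put
\[
q_F(\theta)=\PP\big\{F\big((x,y),(a,\,y-ax-\theta)\big)=0\big\}.
\]
This is the density of zeros of $F$ among point--line pairs whose offset is distributed as $\theta$.

\begin{Lemma}\label{shift}
Let $t\in\mathbb A$, and let $x,y,a,\theta,\zeta$ and $\xi_i,\xi_i',\alpha_i$ $(1\le i\le R)$ be independent random elements of $\mathbb A$, with $\xi_i'$ distributed as $\xi_i$. Put $d_i=\xi_i'-\xi_i$. Suppose that for all $i$:
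\begin{itemize}
\item[(a)] $x$ is $\varepsilon$-invariant under $\xi_i$, $a$ is $\varepsilon$-invariant under $\alpha_i$, and $y$ is $\varepsilon$-invariant under $t$ and under $\xi_i(a+\alpha_1+\dots+\alpha_i)+\zeta$;
\item[(b)] $\theta$ is $\varepsilon$-invariant under $\zeta$ and under $\xi_i\alpha_j$ for all $j>i$;
\item[(c)] $(d_i,\,d_i\alpha_i+\zeta)$ is $\varepsilon$-invariant under $(0,t)$.
\end{itemize}
Then every $F$ of rank at most $R$ satisfies $|q_F(\theta+t)-q_F(\theta)|\le26R^2\varepsilon^{1/(R+2)}$.
\end{Lemma}
\proof Assume $\varepsilon\le1$. Take independent copies $\zeta_1,\dots,\zeta_R$ of $\zeta$, and put $z=(x,y)$ and
\[
w_i=\big(\xi_i,\ \xi_i(a+\alpha_1+\dots+\alpha_i)+\zeta_i\big),\quad w=\sum_iw_i,\quad\bar a=a+\sum_i\alpha_i,\quad\ell=(\bar a,\ y-\bar ax-\theta).
\]
Condition on $a$, and let $\mu_i$ be the law of $w_i$ given $\alpha_1,\dots,\alpha_i$. By (a), condition (i) of Lemma \ref{AP} holds with $2\varepsilon$. Given $\alpha_1,\dots,\alpha_{i-1}$, the difference of two draws from $\mu_i$ arises from $(d_i,d_i\alpha_i+\zeta)$ by a fixed shear that preserves $(0,t)$, followed by the addition of an independent term. So (c) gives condition (ii) for the shift $(0,t)$.

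Given $z,a,\theta,\alpha_1,\dots,\alpha_R$, the line $\ell$ is fixed and $w$ has law $\mu$. We use $H=g(\ell)^\perp$ in (\ref{eqAP}); lines with $g(\ell)=0$ contribute no difference. This gives
\begin{equation}\label{two}
\big|\PP\{F(z+w+(0,t),\ell)=0\}-\PP\{F(z+w,\ell)=0\}\big|\le16R^2\varepsilon^{1/(R+2)} .
\end{equation}
For $t'\in\{0,t\}$ write $(\bar x,\bar y)=z+w+(0,t')$. Then $\ell=(\bar a,\ \bar y-\bar a\bar x-\bar\theta)$, where
\[
\bar\theta=\theta+t'+\sum_i\zeta_i-\sum_{i<j}\xi_i\alpha_j .
\]
Conditionally on all variables except $x,y,\theta$, we can replace $(\bar x,\bar y,\bar\theta)$ by $(x,y,\theta+t')$. By (a) and (b) this costs at most $(2R+1+R^2)\varepsilon$ in total variation. We can then replace $\bar a$ by $a$ at cost $R\varepsilon$. So the two probabilities in (\ref{two}) are within $5R^2\varepsilon$ of $q_F(\theta+t)$ and $q_F(\theta)$, respectively.\qed

The statistical input is a standard change of measure, as in \cite{LP}.

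\begin{Lemma}\label{stat}
Let $W$ have $p$ rows, at most $\sqrt s$ of them nonzero, and at most $r$ columns. Suppose $\|W\|_F^2\le1/2$, and let $\Sigma_0=WW^\top$.
\begin{itemize}
\item[(i)] If $M$ is symmetric and $\|M-I\|_F\le1/2$, then $WMW^\top\in\F(p,s,r)$. The laws of the sample under $WMW^\top$ and under $\Sigma_0$ are within $\frac{\sqrt n}2\|M-I\|_F$ in total variation.
\item[(ii)] If Assumption \ref{Ass} holds and variables $i,j$ have correlation $c\in[-1/4,1/4]$ under $\Sigma_0$, then $\PP_{\Sigma_0}\{\rank\hat\Sigma\le R,\ \hat\sigma_{ij}=0\}\ge\kappa-\sqrt n\,|c|$.
\end{itemize}
\end{Lemma}
\proof Membership in (i) follows from $0\preceq M\preceq\frac32I$. Since $v-\log(1+v)\le v^2$ for $|v|\le1/2$, the Kullback--Leibler divergence of $N(0,M)$ from $N(0,I)$ is at most $\frac12\|M-I\|_F^2$. Apply Pinsker's inequality to $n$ samples, and then map the samples by $W$.

For (ii), let $u,v$ be rows $i,j$ of $W$ scaled to unit length, and take $M=I-\frac c{1+c^2}(uv^\top+vu^\top)$. Then $u^\top Mv=0$ and $\|M-I\|_F\le2|c|$. Apply Assumption \ref{Ass} to $WMW^\top$ and use (i).\qed

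We can now prove the main results. In both, zeros forced at undetectably small offsets are carried, one scale at a time, to much larger offsets.

\begin{Theorem}\label{ThA}
There is an absolute constant $C_0$ with the following property. Put $\delta=\big(\kappa/(2R)\big)^{C_0R^2}$, and let $r\ge3$, $n\ge1$ and $\min\{p,\sqrt s\}\ge n^{3/4}/\delta$. Then there is $\Sigma_0\in\F(p,s,3)$ such that every estimator satisfying Assumption \ref{Ass} has
\[
\PP_{\Sigma_0}\big\{\|\hat\Sigma-\Sigma_0\|_F\ge\delta\big\}\ge\kappa/4 .
\]
\end{Theorem}
\proof \emph{Step 1: one scale.} Take $\mathbb A=\mathbb Z$ and $N=2^m$. Let $x,a\sim U[N]$, $y\sim U[N^2]$ and $\theta_k\sim U[4^k]$. We claim that for $F$ of rank at most $R$, $0\le k\le m$ and $0\le t\le4^{k+1}$,
\begin{equation}\label{scale}
|q_F(\theta_k+t)-q_F(\theta_k)|\le CR^2\,2^{-\min\{k,m-k\}/(15R^2)} .
\end{equation}
Put $L=2^k$, and let $G$ be the largest power of two with $G^{3R+2}\le\min\{L,N/L\}$. If $G=1$ the claim is trivial. Otherwise take
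\[
\xi_i\sim U[B_i],\quad\alpha_i\sim U[A_i],\quad\zeta\sim U[L^2/G],\qquad B_i=LG^{3i},\quad A_i=LG^{2-3i}.
\]
All these ranges are positive integers. We check Lemma \ref{shift} with $\varepsilon=7/G$.

We have $B_i\le N/G$ and $\sum_iA_i\le N/G$. The shifts of $y$ in (a) are therefore at most $4N^2/G$, and (a) holds. Condition (b) holds because $\zeta\le L^2/G$ and $B_iA_j\le L^2/G$ for $j>i$. For (c), the event $|d_i|<B_i/G$ has probability at most $2/G$. For any other value $d$ of $d_i$, division with remainder gives $t=du+v$ with
\[
|u|\le4L^2G/B_i=4A_i/G,\qquad0\le v<B_i\le L^2/G^2 .
\]
Shifting $\alpha_i$ by $u$ and $\zeta$ by $v$ costs at most $5/G$, which proves (c). Since $2G>\min\{L,N/L\}^{1/(3R+2)}$ and $(3R+2)(R+2)\le15R^2$, we get (\ref{scale}).

\emph{Step 2: all scales.} Let $J\ge1$, $m\ge2J$ and $\rho=4^{m-J}$. Put $\theta^-=\theta_J$ and $\theta^+=\theta_{m-J}+\rho$. The law of $\theta_{k+1}$ is the average of the laws of $\theta_k+j4^k$, $0\le j\le3$. We sum (\ref{scale}) over $J\le k<m-J$, and use it once more with $k=m-J$ and $t=\rho$. The errors decay geometrically away from both ends, so their sum is at most $CR^42^{-J/(15R^2)}$, whatever $m$ is. We can therefore fix $J\le CR^2\log(2R/\kappa)$, independent of $m$, such that
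\begin{equation}\label{all}
|q_F(\theta^+)-q_F(\theta^-)|\le\kappa/4\qquad\text{for every $F$ of rank at most $R$.}
\end{equation}

\emph{Step 3: the covariance matrix.} Let $m$ be the least integer with $m\ge2J$ and $4^{J-m}\le\kappa/(4\sqrt n)$. Then $N\le4^{J+1}\kappa^{-1/2}n^{1/4}$. Introduce one variable for each point $(x,y)\in[N]\times[N^2]$, and one for each line $(a,b)$ with $a\in[N]$ and integer $-2N^2\le b<N^2$. Attach to them the vectors
\[
(y/N^2,\ x/N,\ 1)\qquad\text{and}\qquad(1,\ -a/N,\ -b/N^2).
\]
There are $p_0=4N^3$ vectors, and $p_0\le n^{3/4}/\delta$ if $C_0$ is large. Their squared lengths lie in $[1,6]$. Divide them by $\sqrt{12p_0}$, use them as the nonzero rows of $W\in\R^{p\times3}$, and put $\Sigma_0=WW^\top$. Lemma \ref{stat} applies. A point and a line with offset $\theta=y-ax-b$ have covariance $\theta/(48N^5)$, and their correlation is at most $|\theta|/N^2$ in absolute value.

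Let $\hat F$ be the point--line block of $\hat\Sigma$, extended by zeros. All pairs that occur in $q_{\hat F}(\theta^\pm)$ lie in this block. Those that occur in $q_{\hat F}(\theta^-)$ have absolute correlation at most $\kappa/(4\sqrt n)$. Averaging Lemma \ref{stat}(ii) over them gives
\[
\E_{\Sigma_0}\big[\mathbf 1\{\rank\hat\Sigma\le R\}\,q_{\hat F}(\theta^-)\big]\ge3\kappa/4 .
\]
By (\ref{all}), $\E_{\Sigma_0}q_{\hat F}(\theta^+)\ge\kappa/2$. Since $0\le q_{\hat F}\le1$,
\begin{equation}\label{far}
\PP_{\Sigma_0}\{q_{\hat F}(\theta^+)\ge\kappa/4\}\ge\kappa/4 .
\end{equation}
The density $q_{\hat F}(\theta^+)$ is a uniform average over $N^4\rho$ distinct pairs, each with offset at least $\rho$. On the event in (\ref{far}), therefore,
\[
\|\hat\Sigma-\Sigma_0\|_F^2\ge\frac\kappa4\,N^4\rho\Big(\frac\rho{48N^5}\Big)^2=\frac{\kappa\,64^{-J}}{96^2}\ge\delta^2
\]
if $C_0$ is large.\qed

Theorem \ref{ThA} needs $s$ of order at least $n^{3/2}$, whereas \cite{ZXLK} assumes $s\log r=o(n)$. The next result applies in that regime, and even when $p$ and $s$ are constants.

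\begin{Theorem}\label{ThB}
For every $R$, $\kappa$ and $\gamma>0$ there are $p_0=p_0(R,\kappa,\gamma)$ and $c=c(R,\kappa,\gamma)>0$ with the following property. Let $r\ge3$, $n\ge1$ and $\min\{p,\sqrt s\}\ge p_0$. Then there is $\Sigma_0\in\F(p,s,3)$ such that every estimator satisfying Assumption \ref{Ass} has
\[
\PP_{\Sigma_0}\big\{\|\hat\Sigma-\Sigma_0\|_F\ge c\,n^{-\gamma}\big\}\ge\kappa/4 .
\]
\end{Theorem}
\proof We work in the polynomial ring $\mathbb A=\mathbb Q[Z]$. Choose an integer $D>R$ with $R/(2D)\le\gamma$. Then choose an integer $G$ so large that $\varepsilon=2/G$ satisfies $26DR^2\varepsilon^{1/(R+2)}\le\kappa/4$.

For any finitely many elements $t_j$ of an abelian group, some random element is $1/G$-invariant under all of them: take $\sum_jU_jt_j$ with independent $U_j\sim U[G]$. Using this, define independent rational random variables in the order $\vartheta_R,\psi_R,\vartheta_{R+1},\psi_{R+1},\dots,\vartheta_{D+R}$, such that
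\begin{itemize}
\item $\vartheta_R=1$;
\item $\psi_k$ is $1/G$-invariant under $\vartheta_k/d$ for all integers $0<d<G$;
\item $\vartheta_j$ is $1/G$-invariant under $d\psi_k$ for all integers $0<d<G$ and $R\le k<j$.
\end{itemize}
Put $\theta_k=\sum_{j=k}^{D+R}\vartheta_jZ^j$. For $R\le k<D$ we apply Lemma \ref{shift} with $\theta=\theta_{k+1}$, with $t$ any value of $\vartheta_kZ^k$, and with
\[
\zeta=0,\qquad\xi_i\sim Z^{R-i}\,U[G],\qquad\alpha_i\sim Z^{k-R+i}\,\psi_k .
\]
For $j>i$, the product $\xi_i\alpha_j$ is a value of $d\psi_kZ^{k+j-i}$ with $d\in[G]$ and $k<k+j-i\le D+R$. This gives (b). Except with probability $1/G$ we have $d_i=dZ^{R-i}$ with $0<|d|<G$. Given such a $d$, the product $d_i\alpha_i\sim d\psi_kZ^k$ is $1/G$-invariant under $t$. This gives (c). Finally choose $x$ and $a$, and then $y$, so that (a) holds for all of the finitely many $k$ and $t$. Averaging over $t$ and summing over $k$, we obtain (\ref{all}) with $\theta^-=\theta_D$ and $\theta^+=\theta_R$.

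Introduce one variable for each point $(x,y)$ and each line $(a,b)=(a,y-ax-\theta^\pm)$ that can occur. Their number $p_0$ depends only on $R,\kappa,\gamma$. For $0<h\le1$, attach to them the real vectors
\[
(y(h),\,x(h),\,1)\qquad\text{and}\qquad(1,\,-a(h),\,-b(h)).
\]
A pair with offset $\theta$ has inner product $\theta(h)$. There is $K=K(R,\kappa,\gamma)$ such that all the lengths lie in $[1,K]$, and all values of $\theta^\pm$ satisfy
\[
|\theta^-(h)|\le Kh^D,\qquad|\theta^+(h)-h^R|\le Kh^{R+1}.
\]
Take $h=\frac{\kappa}{4K}n^{-1/(2D)}$. Divide the vectors by $K\sqrt{2p_0}$ to form the nonzero rows of $W$, and put $\Sigma_0=WW^\top$. Pairs with offset $\theta^-$ have absolute correlation at most $\kappa/(4\sqrt n)$, so (\ref{far}) follows as before. On that event $\hat\Sigma$ vanishes on some pair with offset $\theta^+$. The covariance of this pair is at least $h^R/(4K^2p_0)\ge cn^{-\gamma}$.\qed

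\begin{Corollary}\label{Cor}
Fix $R$, $\kappa$, $r\ge3$, and $p,s$ with $\min\{p,\sqrt s\}\ge p_0(R,\kappa,1/4)$. Suppose that a sequence of estimators has Frobenius error $\mathcal O_P(\sqrt{(s\log r)/n})$ uniformly over $\F(p,s,r)$. Then it violates Assumption \ref{Ass} for all large $n$.
\end{Corollary}
\proof The probability of an error of at least $cn^{-1/4}$ tends to zero uniformly. Apply Theorem \ref{ThB}.\qed

\begin{Remark}
These results cover the estimator (\ref{est}) with any tuning rule, data-driven or not, as well as nonconvex procedures. They are worst-case statements: $\Sigma_0$ depends on $n$, though not on the estimator. Assumption \ref{Ass} concerns each true zero, and we make no claim about estimators that only control the proportion of false positives.
\end{Remark}

\section{A Rounding Method}\label{sec3}

We now construct estimators of bounded rank without false positives. Let $n\ge2$ and $0<\kappa<1$, and let $\Sigma_n=(\sigma_{nij})=\frac1{n-1}\sum_l(X_l-\bar X)(X_l-\bar X)^\top$. Write $\Sigma_0=WW^\top$ with $W\in\R^{p\times r}$. Then we may write $\Sigma_n=WMW^\top$, where $M$ is the sample covariance of $n$ standard normal vectors in $\R^r$. Since $W$ has spectral norm at most one,
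\begin{equation}\label{mom}
\E\|\Sigma_n-\Sigma_0\|_F^2\le\E\|M-I\|_F^2=\frac{r(r+1)}{n-1},\qquad\E(\tr\Sigma_n)^2\le\E(\tr M)^2\le3r^2 .
\end{equation}
Put
\[
\varepsilon_n=2\sqrt{\frac{r(r+1)}{(1-\kappa)(n-1)}} .
\]
By Markov's inequality, $\|M-I\|_F\le\varepsilon_n/2$ with probability at least $\kappa$. On this event, for all $i,j$,
\begin{equation}\label{screen}
\sigma_{0ij}=0\quad\Longrightarrow\quad|\sigma_{nij}|\le\varepsilon_n\sqrt{\sigma_{nii}\sigma_{njj}} .
\end{equation}
Indeed, this is trivial if $\varepsilon_n>1$. Otherwise $|\sigma_{nij}|\le\frac{\varepsilon_n}2\sqrt{\sigma_{0ii}\sigma_{0jj}}$ and $\sigma_{nii}\ge\sigma_{0ii}/2$. It remains to remove all small correlations while keeping the rank low. The following lemma, proved in the Appendix, does so.

\begin{Lemma}\label{round}
Let $A=(a_{ij})\succeq0$ have rank at most $r$, and let $R\ge r$ and $\varepsilon>0$. There is a symmetric matrix $B$ of rank at most $R$ that vanishes wherever $|a_{ij}|\le\varepsilon\sqrt{a_{ii}a_{jj}}$ and satisfies
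\[
\|B-A\|_F\le C_r\tr A\cdot
\begin{cases}
\varepsilon,&r=1,\text{ or }r=2\text{ and }R\ge3,\\
\varepsilon^{1/3},&r=R=2,\\
\varepsilon+R^{-1/(r-1)},&r\ge3.
\end{cases}
\]
Here $C_r$ depends only on $r$. If $r\le2$, then $B$ can be taken positive semidefinite.
\end{Lemma}

The \emph{rounding estimator} is the matrix $B$ obtained from $A=\Sigma_n$ and $\varepsilon=\varepsilon_n$. The lemma, (\ref{mom}) and (\ref{screen}) give its properties at once.

\begin{Theorem}\label{ThU}
Let $R\ge r$ and $\Sigma_0\in\F(p,s,r)$. The rounding estimator has rank at most $R$, and it has no false positives with probability at least $\kappa$. Up to a factor depending only on $r$ and $\kappa$, its risk $\E\|\hat\Sigma-\Sigma_0\|_F^2$ is at most $n^{-1}$, $n^{-1/3}$ and $n^{-1}+R^{-2/(r-1)}$, respectively, in the three cases of Lemma \ref{round}. It is positive semidefinite if $r\le2$.
\end{Theorem}

\section{Examples and Optimal Rates}\label{sec4}

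The first example shows that the lower bounds of Section \ref{sec2} depend on the rank being exact. The second shows that the slow rate for $r=R=2$ cannot be improved.

\subsection{Example I: Approximate Rank}

Fix $r$ and $\kappa\in(0,1)$. Let $\tilde\Sigma$ be $\Sigma_n$ with every entry satisfying $|\sigma_{nij}|\le\varepsilon_n\sqrt{\sigma_{nii}\sigma_{njj}}$ replaced by zero. Then $\|\tilde\Sigma-\Sigma_n\|_F\le\varepsilon_n\tr\Sigma_n$. By (\ref{mom}) and (\ref{screen}), $\tilde\Sigma$ has squared risk $\mathcal O(1/n)$ uniformly in $p$ and $s$, and it has no false positives with probability at least $\kappa$.

Now add $\varepsilon_n\tr\Sigma_n$ to the diagonal entries at which $\sigma_{nii}>0$. Almost surely these are true nonzero entries, so there are at most $s$ of them. The result is positive semidefinite, has no new false positives, and has squared risk $\mathcal O(s/n)$. Its spectral distance from $\Sigma_n$ is at most $2r\varepsilon_n\lambda_{\max}(\Sigma_n)$. When $2r\varepsilon_n<1$, Weyl's inequality shows that its $(r+1)$st singular value is at most $2r\varepsilon_n/(1-2r\varepsilon_n)$ times its first. Its approximate rank is thus at most $r$ for $n\ge n_0(r,\kappa)$.

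So the rate stated in \cite{ZXLK} is compatible with semidefiniteness, no false positives and approximate rank at most $r$. By Corollary \ref{Cor}, for $r\ge3$ the last property cannot be replaced by any bound on the exact rank that is independent of $p$, $s$ and $n$.

\subsection{Example II: Banded Zeros in Rank Two}

\begin{Proposition}\label{Prop}
Let $1/2<\kappa<1$. There are $C_\kappa,c_\kappa>0$ such that the following holds when $\min\{p,\sqrt s\}\ge C_\kappa\sqrt n$. Let $\hat\Sigma$ be symmetric of rank at most two, and suppose that for each covariance in $\F(p,s,2)$ it has no false positives with probability at least $\kappa$. Then $\E_{\Sigma_0}\|\hat\Sigma-\Sigma_0\|_F^2\ge c_\kappa n^{-1/3}$ for some $\Sigma_0\in\F(p,s,2)$.
\end{Proposition}
\proof In this proof $c$ denotes positive absolute constants. Let $m\ge2$ be the least integer such that $k=m^3\ge2\sqrt n/(2\kappa-1)$. Index $2k$ variables by the vectors
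\[
u_i=(1,\ e^{i/k}),\qquad v_i=(1,\ -e^{-i/k}),\qquad i\in[k].
\]
Divide these vectors by $6\sqrt k$ to form the nonzero rows of $W$, so that $\|W\|_F^2\le1/2$. The matrix $\Sigma_0=WW^\top$ vanishes at all pairs $(u_i,v_i)$. With $M={\rm diag}(e^{1/k},1)$, the matrix $WMW^\top$ vanishes at all pairs $(u_{i+1},v_i)$. Since $\|M-I\|_F\le2/k$, Lemma \ref{stat}(i) bounds the total variation distance between the two samples by $\kappa-1/2$. Hence, under $\Sigma_0$, the estimate vanishes on both bands with probability at least $\kappa-1/2$. We work on this event.

Factor the entries of $\hat\Sigma$ as $\langle f(\cdot),g(\cdot)\rangle$ with vectors in $\R^2$. Split $[k]$ into $m$ windows of $m^2$ consecutive indices. We claim that, for each window $\mathcal I$, the rows $u_i,v_i$ with $i\in\mathcal I$ carry squared error at least $c/k$.

Suppose that $f(u_i)=0$ or $g(v_i)=0$ for some $i\in\mathcal I$. By symmetry one of these rows of $\hat\Sigma$ is zero. The same row of $\Sigma_0$ has $k$ entries of size at least $1/(36k)$, and the claim follows.

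Otherwise, consecutive vectors $f(u_i),f(u_{i+1})$ in the window are nonzero and orthogonal to the same nonzero vector $g(v_i)$. So the rows $u_i$, $i\in\mathcal I$, of $\hat\Sigma$ form a matrix of rank at most one. Let $W_{\mathcal I}$ consist of the corresponding rows of $W$. The squared error in these rows is at least
\[
\sigma_2(W_{\mathcal I}W^\top)^2\ge\sigma_2(W_{\mathcal I})^2\,\sigma_2(W)^2,
\]
where $\sigma_2$ is the second singular value. For $L\ge2$ consecutive indices, $\sum_iu_iu_i^\top$ has trace at most $9L$ and determinant $\sum_{i<j}(e^{i/k}-e^{j/k})^2\ge cL^4/k^2$. Its smaller eigenvalue is therefore at least $cL^3/k^2$. Taking $L=m^2$ and $L=k$ gives $\sigma_2(W_{\mathcal I})^2\ge c/k$ and $\sigma_2(W)^2\ge c$. This proves the claim.

Summing over the windows, $\|\hat\Sigma-\Sigma_0\|_F^2\ge cm/k=ck^{-2/3}$. Since $k$ is of order $\sqrt n$, the proposition follows.\qed

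We can now state all the optimal rates. Let
\[
\M_n(r,R)=\sup_{p,s}\ \inf_{\hat\Sigma}\ \sup_{\Sigma_0\in\F(p,s,r)}\E_{\Sigma_0}\|\hat\Sigma-\Sigma_0\|_F^2 .
\]
The infimum is over symmetric estimators of rank at most $R$ which, for every $\Sigma_0\in\F(p,s,r)$, have no false positives with probability at least $\kappa$.

\begin{Theorem}\label{ThC}
Let $1/2<\kappa<1$, $R\ge r$ and $n\ge2$. Up to factors depending only on $r,R,\kappa$,
\[
\M_n(r,R)\asymp
\begin{cases}
n^{-1},&r=1,\text{ or }r=2\text{ and }R\ge3,\\
n^{-1/3},&r=R=2,\\
1,&r\ge3.
\end{cases}
\]
Moreover, for fixed $r\ge3$ and $\kappa$, and for $R_n\ge r$, we have $\M_n(r,R_n)\to0$ if and only if $R_n\to\infty$.
\end{Theorem}
\proof Theorem \ref{ThU} gives the upper bounds. The lower bound $n^{-1}$ is the classical one for a normal variance, which is the case $p=s=1$. Proposition \ref{Prop} gives the second lower bound. For $r\ge3$, Theorems \ref{ThA} and \ref{ThU} give
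\begin{equation}\label{gap}
\frac\kappa4\Big(\frac\kappa{2R}\Big)^{2C_0R^2}\le\M_n(r,R)\le C_{r,\kappa}\big(n^{-1}+R^{-2/(r-1)}\big),
\end{equation}
which implies the remaining assertions.\qed

\section{Conclusion}\label{sec5}

For Gaussian covariances of rank three or more, bounded rank, recovery of each zero with a fixed probability, and consistency uniformly in $p$ and $s$ cannot hold together. The conflict disappears when rank is relaxed to the approximate rank used in \cite{ZXLK}. In rank two, excluding false positives with probability at least $\kappa\in(1/2,1)$ costs a polynomial factor, and one extra dimension removes the cost. We have not determined the sharp dependence on $R$ in (\ref{gap}). Also, our upper bound for $r\ge3$ and growing $R$ uses an estimator that need not be semidefinite.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{round}}~~If $\varepsilon\ge10^{-3}$, take $B=0$ and use $\|A\|_F\le\tr A$. Assume $\varepsilon<10^{-3}$. If $r=1$, take $B=A$. In the other cases write $a_{ij}=\rho_i\rho_j\langle u_i,u_j\rangle$ with unit vectors $u_i\in\R^r$ and real $\rho_i$, so that $\sum_i\rho_i^2=\tr A$. We take $b_{ij}=\rho_i\rho_jK_{ij}$, where $K_{ij}=0$ whenever $|\langle u_i,u_j\rangle|\le\varepsilon$. Then
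\[
\|B-A\|_F^2=\sum_{i,j}\rho_i^2\rho_j^2\big(K_{ij}-\langle u_i,u_j\rangle\big)^2 .
\]

\emph{The case $r\ge3$.} Partition the unit sphere into at most $R$ cells of diameter at most $h=C_rR^{-1/(r-1)}$, and choose a representative in each. Put $K_{ij}=0$ if the cells of $u_i$ and $u_j$ contain vectors $u$ and $v$, respectively, with $|\langle u,v\rangle|\le\varepsilon$. Otherwise let $K_{ij}$ be the inner product of the two representatives. The matrix $K$ has at most $R$ distinct rows, and $|K_{ij}-\langle u_i,u_j\rangle|\le\varepsilon+2h$.

For $r=2$, put $\ee(\phi)=(\cos\phi,\sin\phi)$ and $\ee^\perp(\phi)=\ee(\phi+\pi/2)$. After changing signs of the $\rho_i$, we have $u_i=\ee(\phi_i)$ with $0\le\phi_i<\pi$. If $\phi_i\le\phi_j$ and $|\langle u_i,u_j\rangle|\le\varepsilon$, then
\begin{equation}\label{near}
|\phi_j-\phi_i-\pi/2|<2\varepsilon .
\end{equation}
In both remaining cases $K$ is the Gram matrix of new vectors $\tilde u_i$, so that $B\succeq0$.

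\emph{The case $r=R=2$.} Let $h=\pi/(2\lceil\varepsilon^{-1/3}\rceil)$. By averaging over translations, there is a grid $\phi_*+h\mathbb Z$ for which the indices with $\phi_i$ within $2\varepsilon$ of the grid satisfy $\sum\rho_i^2\le(4\varepsilon/h)\tr A$. For these indices put $\tilde u_i=0$. For the others put $\tilde u_i=\ee(\tilde\phi_i)$, where $\tilde\phi_i$ is the midpoint of the grid interval containing $\phi_i$. The grid is invariant under a shift by $\pi/2$, so (\ref{near}) implies $\langle\tilde u_i,\tilde u_j\rangle=0$. Moreover,
\[
\|B-A\|_F^2\le(h^2+8\varepsilon/h)(\tr A)^2\le C\varepsilon^{2/3}(\tr A)^2 .
\]

\emph{The case $r=2$, $R\ge3$.} The third coordinate lets us turn an orthogonal pair while moving only one vector at a time. Let $k=\lfloor\pi/(16\varepsilon)\rfloor$ and $\omega=\pi/(2k)$, so that $8\varepsilon\le\omega\le16\varepsilon$. Put $c=\sqrt{\sin\omega}$. For integers $l\ge0$ define $P_m,Q_m\in\R^3$ by
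\[
\begin{array}{c|ll}
m&P_m&Q_m\\\hline
4l&(\ee(l\omega),\ 0)&(\ee^\perp(l\omega),\ 0)\\
4l+1&(\ee(l\omega),\ 0)&(\ee^\perp(l\omega),\ c)\\
4l+2&(\ee((l+1)\omega),\ -c)&(\ee^\perp(l\omega),\ c)\\
4l+3&(\ee((l+1)\omega),\ -c)&(\ee^\perp((l+1)\omega),\ 0)
\end{array}
\]
In every row $P_m\perp Q_m$; in the third row the inner product is $\sin\omega-c^2=0$. From one value of $m$ to the next only one of the two vectors changes. Hence $P_m\perp Q_{m'}$ whenever $|m-m'|\le1$. Also $P_{4k}=Q_0$ and $Q_{4k}=-P_0$.

Split $[0,\pi)$ into the $8k$ intervals $I_m=[m\omega/4,(m+1)\omega/4)$. For $0\le m<4k$, put $\tilde u_i=P_m$ if $\phi_i\in I_m$, and $\tilde u_i=Q_m$ if $\phi_i\in I_{4k+m}$. The intervals have length at least $2\varepsilon$. So under (\ref{near}), the indices of the intervals containing $\phi_i$ and $\phi_j$ differ by $4k-1$, $4k$ or $4k+1$. The pair $(\tilde u_i,\tilde u_j)$ is then one of
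\[
(P_m,Q_{m'})\ \text{ with }|m-m'|\le1,\qquad(P_0,P_{4k-1})=(-Q_{4k},P_{4k-1}),\qquad(Q_0,Q_{4k-1})=(P_{4k},Q_{4k-1}),
\]
and each of these is orthogonal. Finally, the planar part of $\tilde u_i$ is a unit vector within $\omega$ of $u_i$, and its third coordinate is at most $\sqrt\omega$ in absolute value. Thus $|K_{ij}-\langle u_i,u_j\rangle|\le3\omega\le48\varepsilon$ for all $i,j$.\qed

\end{document}
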